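# A short proof of the LP relaxation theorem for extended characteristic imsets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studený found a system of linear inequalities whose integer solutions are exactly the codes of chain graphs without flags that are equivalent to acyclic directed graphs. His theorem turns the search for an optimal Bayesian network structure, and for its essential graph, into integer linear programming. This note gives a short, self-contained proof, covering both versions of the acyclicity inequalities. The nodes of any such graph can be ordered so that its imset takes the value 1 on a set exactly when the last node of the set is adjacent to all the others. Both exponentially large families of inequalities can be read off from this description. In the converse direction, a rounding formula determines an integer solution from its values on triples.

*Keywords:* characteristic imset; LP relaxation; chain graph without flags; perfect order.

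## 1 Introduction

A Bayesian network structure can be represented by a zero-one vector, its *characteristic imset* [6]. The usual scores are affine functions of this vector. Integer programming can therefore be used to learn the structure, provided one has an *LP relaxation*, that is, a polyhedron whose lattice points are just the representatives.

Jaakkola *et al.* [7] gave such a polyhedron for vectors encoding parent sets, and Studený and Haws [12] transferred it to characteristic imsets. Studený [11] then added components for arrows, so that a solution also encodes a chain graph, and gave an LP relaxation for these extended vectors. This is Theorem 5.1 of [11]. Theorem 5.2 there is a variant using inequalities of Lindner [8].

The proof in [11] rests on a nested case analysis, which compares the super-terminal components of three overlapping subgraphs (Lemma 4.1 there). Separate inductions show that integer solutions are zero-one vectors and that they are determined by small sets. Three further results are imported: a criterion for chain graphs [9], a criterion for equivalence to an acyclic directed graph [10], and a formula for the characteristic imset in terms of an equivalent chain graph [6].

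In this note both theorems are derived from one description of the code, formula (3) below. It replaces the case analysis by a two-line argument, gives the acyclicity inequalities directly, and identifies an equivalent acyclic directed graph. The formula from [6] is no longer needed and comes out as a consequence. No proof that a solution is zero-one on large sets is needed either, because the extension inequalities amount to the explicit recursion (4). Nothing is imported: all the graph theory required is proved in Lemmas 4.1 and 4.2.

Several ingredients are known. Lemma 4.1 is the classic theorem on chordal graphs [2, 3], with a folklore proof. Orienting chain components by perfect orders is standard [1, 4, 10]. For acyclic directed graphs, a terminal node was used to relate a set to its subsets in Lemma 3.9 of [5]. The interpretation of the inequalities on triples and the two counting arguments for the acyclicity inequalities follow [11]. The contribution here is to use (3) for the chain graph itself and to derive the whole theorem from (3) and (4). All comparisons refer to the text of [11]; I have not consulted the full text of its journal successor [13].

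## 2 Preliminaries

Throughout, $N$ is a finite set of nodes. We abbreviate $\{i,j\}$ to $ij$ and $\{i,j,k\}$ to $ijk$.

In a *hybrid graph* $H$ over $N$, two distinct nodes are either non-adjacent or joined by exactly one edge, which is an *arrow* $i\to j$ or a *line* $i - j$. We write $i\rightsquigarrow j$ if $i\to j$ or $i - j$. The subgraph induced by $S\subseteq N$ is $H_S$. A set is *complete* if any two of its nodes are joined by a line. The *components* of $H$ are the connected components of the graph formed by its lines.

Three pairwise adjacent nodes form a *triangle*. An induced subgraph $i\to j - k$ is a *flag*, and an induced subgraph $i\to k\leftarrow j$ is an *immorality*.

A cycle $i_0,i_1,\dots,i_m=i_0$, $m\ge3$, is *semi-directed* if $i_r\rightsquigarrow i_{r+1}$ for all $r<m$ and at least one of these edges is an arrow. A *chain graph* is a hybrid graph with no such cycle. Equivalently, as one sees by contracting the components, these can be listed in a *chain*, in which every arrow leads from an earlier component to a later one. Two chain graphs without flags are *equivalent* if their adjacencies and immoralities coincide.

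An undirected graph is *chordal* if each cycle with at least four nodes has a chord. A total order of its nodes is *perfect* if the earlier neighbours of each node form a complete set.

## 3 What is to be proved?

### 3.1 The graphs and their codes

Call $H$ *admissible* if it is a chain graph without flags that is equivalent to an acyclic directed graph.

**Definition 3.1** Let $H$ be a hybrid graph over $N$. A *super-terminal component* of $H_S$ is a non-empty complete set $K\subseteq S$ such that $j\to k$ for all $j\in S\setminus K$ and $k\in K$. The *code* of $H$ is the zero-one vector $(\mathsf a_H,\mathsf c_H)$ given by

$$\mathsf a_H(i\to j)=1 \iff i\to j \text{ in } H,\qquad \mathsf c_H(S)=1\iff H_S \text{ has a super-terminal component},$$

for distinct $i,j\in N$ and for $S\subseteq N$, $|S|\ge2$.

In particular, $\mathsf c_H(ij)=1$ iff $i$ and $j$ are adjacent, so the code determines $H$. A node of a super-terminal component of $H_S$ is adjacent to all other nodes of $S$. Hence,

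$$\text{for non-adjacent } i,j:\qquad \mathsf c_H(ijk)=1\iff i\to k\leftarrow j. \tag{1}$$

### 3.2 The inequalities

We keep the labels of [11]. Below, $i,j,k$ range over distinct nodes and $S$ over subsets of $N$. The *non-negativity* and *consistency* inequalities are

- **(b.1)** $0\le \mathsf a(i\to j)$,
- **(b.2)** $0\le \mathsf c(S)$ for $|S|=3,4$,
- **(c.1)** $\mathsf a(i\to j)+\mathsf a(j\to i)\le \mathsf c(ij)$,
- **(c.2)** $\mathsf c(ij)\le 1$,
- **(c.3)** $2\,\mathsf c(ijk)\le 2\,\mathsf c(ij)+\mathsf a(i\to k)+\mathsf a(j\to k)$,
- **(c.4)** $\mathsf a(i\to j)+\mathsf c(jk)\le 1+\mathsf c(ijk)+\mathsf a(j\to k)$,
- **(c.5)** $\mathsf a(i\to j)+\mathsf c(jk)+\mathsf c(ik)\le 2+\mathsf a(i\to k)+\mathsf a(k\to j)$.

The *extension* inequalities are

- **(e.1)** $\sum_{i\in S}\mathsf c(S\setminus\{i\})\le 2+(|S|-2)\,\mathsf c(S)$ for $|S|\ge3$,
- **(e.2)** $(|S|-1)\,\mathsf c(S)\le\sum_{i\in S}\mathsf c(S\setminus\{i\})$ for $|S|\ge4$.

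The two versions of the *acyclicity* inequalities are

- **(a.1)** $\sum_{T\subseteq S,\,|T|\ge2}(-1)^{|T|}\,\mathsf c(T)\le|S|-1$ for $|S|\ge4$,
- **(a.1\*)** $\sum_{T\subseteq S,\,|T|=2}\mathsf c(T)-\sum_{T\subseteq S,\,|T|=3}\mathsf c(T)\le|S|-1$ for $|S|\ge4$.

The aim is to show that, with either version, the integer solutions are exactly the codes of admissible graphs.

## 4 Necessity

### 4.1 Auxiliary lemmas

**Lemma 4.1** *Every chordal undirected graph has a perfect order.*

**Proof:** Use induction on the number of nodes. For a complete graph any order will do. Otherwise there is a non-empty set $A$, inducing a connected subgraph, such that the set $B$ of nodes outside $A$ with no neighbour in $A$ is non-empty. Take such an $A$ maximal under inclusion, and let $X$ be the set of nodes outside $A\cup B$.

By maximality, each node of $X$ is adjacent to all of $B$. Moreover, $X$ is complete: for non-adjacent $x,y\in X$, a shortest path from $x$ to $y$ through $A$, closed through a node of $B$, would be a chordless cycle with at least four nodes. Thus a perfect order of $A\cup X$ followed by a perfect order of $B$ is perfect. □

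A *moral hole* is a chordless cycle with at least four nodes, no three of which form an immorality. The next lemma is the key step.

**Lemma 4.2** *A hybrid graph $H$ is admissible iff*

$$H \text{ has no flag, no semi-directed triangle and no moral hole.} \tag{2}$$

*In that case $N$ has a total order such that, for all $S\subseteq N$ with $|S|\ge2$,*

$$\mathsf c_H(S)=1\iff\text{the last node of } S \text{ is adjacent to all other nodes of } S. \tag{3}$$

**Proof:** In an acyclic directed graph, a chordless cycle with at least four nodes has an immorality at its topologically last node. Hence admissible graphs satisfy (2). From now on assume (2).

*$H$ is a chain graph.* Otherwise take a shortest semi-directed cycle; it has at least four nodes. If it contains a line, it has a section $i\to j - k$. Then (2) forces $i\to k$, and skipping $j$ gives a shorter semi-directed cycle. So the cycle consists of arrows. A chord $u\rightsquigarrow v$, followed by the section from $v$ to $u$, would again give a shorter one. The cycle is therefore a moral hole, contrary to (2).

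*The order.* The components of $H$ induce undirected graphs, which are chordal by (2). List the components in a chain and order each of them perfectly, by Lemma 4.1. Let $v$ be the last node of $S$.

If $H_S$ has a super-terminal component, then $v$ belongs to it, since no arrow of $H_S$ leaves $v$. So $v$ is adjacent to all other nodes of $S$. Conversely, suppose that $v$ is adjacent to all of them, and let $K$ be the intersection of $S$ with the component of $v$. By perfectness, $K$ is complete. Any $j\in S\setminus K$ lies in an earlier component, so $j\to v$. For $k\in K\setminus\{v\}$, the path $j\to v - k$ is not a flag, so $j\to k$ too. Thus $K$ is super-terminal, which proves (3).

*$H$ is admissible.* Direct every edge towards its later node to obtain an acyclic directed graph $G$. By (1) and (3), an induced path $i,k,j$ is an immorality in $H$ iff $k$ is the last of its three nodes, that is, iff it is an immorality in $G$. □

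The inequalities on triples are treated once for both directions of the theorem.

**Lemma 4.3** *Let $H$ be a hybrid graph, let $\mathsf a=\mathsf a_H$, and let $\mathsf c$ be an integer vector that agrees with $\mathsf c_H$ on pairs. The following are equivalent:*

(i) *(c.3)–(c.5) hold, and (b.2) and (e.1) hold for $|S|=3$;*

(ii) *$H$ has no flag and no semi-directed triangle, and $\mathsf c$ equals 1 on triangles and immoralities and 0 on all other triples.*

**Proof:** Inequality (c.5) fails exactly when its left side is 3 and its right side is 2, which means $i\to j\rightsquigarrow k\rightsquigarrow i$. So (c.5) says that no triangle is semi-directed. Now fix a triple $T$ and put $x=\mathsf c(T)$.

The upper bounds (c.3) allow $x=0$. They exclude $x\ge2$, which would require all six arrows in $T$. They allow $x=1$ iff $i\to k\leftarrow j$ for each non-adjacent pair $i,j$ in $T=ijk$, that is, iff $T$ is a triangle or an immorality.

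The lower bounds (b.2), (c.4) and (e.1) allow $x=1$ and exclude $x<0$. The value $x=0$ violates (e.1) iff $T$ is a triangle. For any other $T$, it violates (c.4) iff $i\to j$ and $k\rightsquigarrow j$ for some labelling of $T$, that is, iff $T$ is a flag or an immorality.

So the only value allowed is 1 on a triangle or an immorality, no value is allowed on a flag, and the only value allowed elsewhere is 0. □

### 4.2 Proof of necessity

**Lemma 4.4** *The code of an admissible graph $H$ satisfies all the inequalities of § 3.2.*

**Proof:** Inequalities (b.1), (b.2), (c.1) and (c.2) are immediate. Order $N$ as in Lemma 4.2. By (3), $\mathsf c_H$ equals 1 on triangles, so (1) and Lemma 4.3 give (c.3)–(c.5).

For (e.1) and (e.2), let $v$ be the last node of $S$ and apply (3).

- If $\mathsf c_H(S)=1$, then $\mathsf c_H(S\setminus\{i\})=1$ for all $i\in S\setminus\{v\}$.
- If $\mathsf c_H(S)=0$, then some $u\in S\setminus\{v\}$ is not adjacent to $v$, and $\mathsf c_H(S\setminus\{i\})=0$ for all $i\in S\setminus\{u,v\}$.

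The sum in (e.1) and (e.2) is thus $|S|-1$ or $|S|$ in the first case, and between 0 and 2 in the second, as required.

For (a.1) and (a.1\*), group the sets $T\subseteq S$ by their last node $w$. By (3), $\mathsf c_H(T)=1$ iff $T\setminus\{w\}$ consists of earlier neighbours of $w$. If $w$ has $d$ earlier neighbours in $S$, its contributions to the two left sides are

$$\sum_{r=1}^{d}(-1)^{r+1}\binom dr\le1\qquad\text{and}\qquad d-\binom d2\le1 .$$

The first node of $S$ contributes 0, so each total is at most $|S|-1$. □

## 5 Sufficiency

### 5.1 An auxiliary recursion

**Lemma 5.1** *If an integer vector $\mathsf c$ satisfies (b.2), (e.1) and (e.2), then*

$$\mathsf c(S)=\Big\lfloor\frac1{|S|-1}\sum_{i\in S}\mathsf c(S\setminus\{i\})\Big\rfloor\qquad\text{whenever } |S|\ge4. \tag{4}$$

**Proof:** Put $s=|S|$. We have $\mathsf c(S)\ge0$ for $s=3,4$ by (b.2). The same follows for $s\ge5$ by induction, since (e.1) gives $\mathsf c(S)\ge-2/(s-2)>-1$. Hence, for $s\ge4$,

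$$(s-1)\,\mathsf c(S)\le\sum_{i\in S}\mathsf c(S\setminus\{i\})\le2+(s-2)\,\mathsf c(S)<(s-1)\,(\mathsf c(S)+1),$$

which is (4). □

### 5.2 Proof of sufficiency

**Lemma 5.2** *Let an integer vector $(\mathsf a,\mathsf c)$ satisfy (b.1)–(b.2), (c.1)–(c.5), (e.1)–(e.2), and either (a.1) or (a.1\*). Then it is the code of an admissible graph.*

**Proof:** By (b.1), (c.1) and (c.2), there is a hybrid graph $H$ such that $\mathsf a=\mathsf a_H$ and $\mathsf c$ agrees with $\mathsf c_H$ on pairs. By Lemma 4.3, it has no flag and no semi-directed triangle.

Suppose that $S$ is the node set of a moral hole. Then $\mathsf c$ vanishes on the triples in $S$ by Lemma 4.3, and on all larger subsets of $S$ by (4). The left sides of (a.1) and (a.1\*) both equal the number of edges of the hole, which is $|S|$. This is a contradiction, so $H$ is admissible by Lemma 4.2.

By Lemma 4.4, the code of $H$ also satisfies the inequalities. Therefore $\mathsf c$ and $\mathsf c_H$ agree on triples by Lemma 4.3, and on all larger sets by (4). □

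Since a code determines its graph, Lemmas 4.4 and 5.2 give Theorems 5.1 and 5.2 of [11].

**Theorem 5.1** *An integer vector $(\mathsf a,\mathsf c)$ satisfies (b.1)–(b.2), (c.1)–(c.5), (e.1)–(e.2) and (a.1) iff it is the code $(\mathsf a_H,\mathsf c_H)$ of a chain graph $H$ over $N$ that has no flags and is equivalent to an acyclic directed graph. The graph $H$ is unique. The same holds with (a.1\*) in place of (a.1).*

**Remark** For an acyclic directed graph $G$, super-terminal components are singletons, so $\mathsf c_G$ is the usual characteristic imset. If an admissible $H$ is equivalent to $G$, then Lemmas 4.4, 4.3 and 5.1 give $\mathsf c_H=\mathsf c_G$. This recovers the result of [6] that is quoted as Lemma 2.2 in [11].

### 5.3 Omitting the acyclicity inequalities

The proof of Theorem 5.1 is complete. The constraint-adding procedure in § 9.1 of [11] uses one more fact, which describes the solutions before any acyclicity inequality is imposed. It, too, has a short proof.

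**Proposition 5.1** *The integer solutions of (b.1)–(b.2), (c.1)–(c.5) and (e.1)–(e.2) are exactly the codes of hybrid graphs with no flag and no semi-directed triangle.*

**Proof:** It suffices to verify (e.1) and (e.2) for the code of such a graph $H$. Indeed, (e.1) then gives $\mathsf c_H=1$ on triangles, and both directions follow from (1) and Lemmas 4.3 and 5.1 as before. Inequality (e.2) holds because, if $K$ is super-terminal in $H_S$, then $K\setminus\{i\}$ is super-terminal in $H_{S\setminus\{i\}}$ unless $K=\{i\}$.

For (e.1), let $X\subseteq S$ be a triple such that $H_{S\setminus\{x\}}$ has a super-terminal component $K_x$ for each $x\in X$. Let $K$ be the set of nodes with no outgoing arrow in $H_S$. We show that $K$ is super-terminal in $H_S$.

Suppose $K=\emptyset$, and pick $t_x\in K_x$ for $x\in X$. An arrow of $H_S$ leaving $t_x$ can only end in $x$, so $t_x\to x$. For distinct $x,y\in X$ we have $t_x=y$ or $t_y=x$. Otherwise $x\rightsquigarrow t_y$, hence $t_y\ne t_x$, and $t_x\to x\rightsquigarrow t_y\rightsquigarrow t_x$ is a semi-directed triangle. So the three arrows $t_x\to x$ occupy the three pairs in $X$. Having distinct heads, they form a directed triangle, a contradiction.

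Now take $k\in K$, $j\in S\setminus\{k\}$ and $x\in X\setminus\{j,k\}$. Then $k\in K_x$, so $j\rightsquigarrow k$. In particular, $K$ is complete. If $j - k$, then $j\in K$, since an arrow $j\to m$ in $H_S$ would give the semi-directed triangle $j\to m\rightsquigarrow k - j$. Hence $j\to k$ for all $j\in S\setminus K$. □
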